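# CONVERGENCE OF A SEQUENTIAL CONVEX PROGRAM METHOD FOR DC PROGRAMS WITH NONSMOOTH JOINT CHANCE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a DC (difference of convex) program with joint chance constraints (JCCDCP), in which the subtracted part of the objective is differentiable. The convergence theorem of Xiao, Gu, Zhang and Zhang concerns cluster points that are critical for a fixed approximation $(P_\varepsilon)$. We add a proximal term to their method, take each new subgradient from the preceding optimality condition, and let $\varepsilon$ vary. Assume a strictly feasible start and a violation probability that is locally Lipschitz in the decision and the threshold. If $\varepsilon_k\downarrow0$ and $\sum\varepsilon_k=\infty$, every cluster point is stationary for JCCDCP itself, unless the constraint is degenerate there. No summable sequence $\{\varepsilon_k\}$ gives this guarantee. If, in addition, the problem is definable in an o-minimal structure and $\sum\varepsilon_k^\gamma<\infty$ for some $\gamma<2$, the iterates have finite length, and degeneracy occurs at only finitely many confidence levels. Under second moment conditions, a Monte Carlo version with polynomially growing samples has the same convergence properties with probability one.

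## 1. Introduction

The problem studied here is

$$\text{(JCCDCP)}\qquad \min_{x\in\mathcal X}\ f(x):=f_1(x)-f_2(x)\quad\text{s.t.}\quad \Pr\{c_1(x,\xi)\le0,\dots,c_m(x,\xi)\le0\}\ge\alpha .$$

The set $\mathcal X\subset\mathbb R^n$ is convex and compact, $\xi\in\mathbb R^l$ is random, $0<\alpha<1$, and $f_1,f_2,c_i(\cdot,\xi)$ are convex. Put $c=\max_i c_i$ and $\beta=1-\alpha$. The constraint then reads $p(x):=\Pr\{c(x,\xi)>0\}\le\beta$.

Convex approximations of this constraint [11] can be very conservative. Hong, Yang and Zhang [6] replaced it by the tighter DC constraint

$$g_1(x,\varepsilon)-g_2(x)\le\varepsilon\beta,\qquad g_1(x,t):=\mathbb E[c(x,\xi)+t]_+,\quad g_2(x):=g_1(x,0).$$

They solved the resulting problem $(P_\varepsilon)$ by repeatedly linearizing $g_2$. Xiao, Gu, Zhang and Zhang [22] extended the method to DC objectives and nondifferentiable $c$. Their main theorem [22, Theorem 3.5] assumes a strictly convex $g_2$, a small $\varepsilon$ and a constraint qualification. Its proof concludes that each cluster point is *critical*, meaning that

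$$0\in\partial f_1(x)-\partial f_2(x)+\mu\,[\partial_xg_1(x,\varepsilon)-\partial g_2(x)]+N_{\mathcal X}(x)\tag{1}$$

for a complementary multiplier $\mu\ge0$.

Four issues remain.

- The conclusion is about $(P_\varepsilon)$ and not about JCCDCP.
- The sequence is not shown to converge.
- Condition (1) is weak, because $g_1$ and $g_2$ share their kinks. In Section 4.3 the method converges to a nonoptimal point of a convex problem.
- The qualification, as used in the proof of [22, Lemma 3.3], excludes $0$ from $\limsup_{x'\to x,\,t\downarrow0}\partial_xg_1(x',t)-\partial g_2(x)+N_{\mathcal X}(x)$. Limits of these subgradients lie in $\partial g_2(x)$, so it never holds.

Later work addresses parts of this. Wang, Jiang, Kong and Balzano [20] prove convergence of the whole sequence for a fixed sample approximation. Wang, Jiang and Shen [21] obtain critical cluster points and an iteration bound for a Wasserstein model. Directional or Bouligand (B-) stationary points of a fixed DC program can be computed by enumerating or randomizing linearizations [5, 10, 12]. Kannan and Luedtke [7] pass to the limit in the approximation when $p$ is differentiable.

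The closest work is that of Cui, Liu and Pang [3]. They treat more general constraints by a one-loop sampling and penalty method whose approximation parameter may vanish. Their conclusions concern Clarke-type stationarity of accumulation points, and their iterates need not be feasible. They also require a Lipschitz constant bounded in $\xi$, which excludes Gaussian coefficient matrices.

Our main result, Theorem 3.5, deals with all four issues. For definable problems with locally Lipschitz violation probability and differentiable $f_2$, a single strictly feasible sequence converges, with finite length. For all but finitely many $\alpha$, its limit is stationary for JCCDCP itself. Each iteration solves one convex program. Neither $c$ nor $p$ need be differentiable, and stationary points need not be isolated. To our knowledge, no earlier convergence theorem for this method gives this conclusion. For fixed $\varepsilon$, the theorem also replaces (1) by B-stationarity at nondegenerate cluster points, with no definability or Lipschitz assumption on the probability.

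Section 2 contains the assumptions and the stationarity notions. Section 3 presents the method and the main theorem. Section 4 treats sampling, Gaussian constraints and a sharpness example, and Section 5 concludes.

## 2. Approximation and stationarity

### 2.1. DC approximation

Let $P(x,t)=\Pr\{c(x,\xi)+t>0\}$ and $\pi_\varepsilon(t)=\min\{1,[1+t/\varepsilon]_+\}$. For $\varepsilon>0$ set

$$\hat p(x,\varepsilon):=\frac{g_1(x,\varepsilon)-g_2(x)}{\varepsilon}=\mathbb E[\pi_\varepsilon(c(x,\xi))]=\frac1\varepsilon\int_0^\varepsilon P(x,t)\,dt,\tag{2}$$

and let $\hat p(x,0)=p(x)$. Then $\hat p$ is nondecreasing in $\varepsilon$.

For $\varepsilon\ge0$, Problem $(P_\varepsilon)$ minimizes $f$ over $\Omega(\varepsilon)=\{x\in\mathcal X:\hat p(x,\varepsilon)\le\beta\}$. Thus $(P_0)$ is JCCDCP. The sets $\Omega(\varepsilon)$ are compact, since $\hat p(\cdot,\varepsilon)$ is lower semicontinuous by Fatou's lemma.

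**Assumption 2.1.** On a bounded open convex set $\mathcal O\supset\mathcal X$, the function $f_2$ is differentiable, $g_2$ is finite, and $c(\cdot,\xi)$ is Lipschitz with a constant $K(\xi)$ satisfying $\mathbb E K<\infty$.

We use a nonincreasing positive sequence $\{\varepsilon_k\}$ with limit $\varepsilon_*$.

**Assumption 2.2.** One of the following holds.

- **Case A.** $\varepsilon_k\equiv\varepsilon_*>0$, and $\Pr\{c(x,\xi)\in\{0,-\varepsilon_*\}\}=0$ for all $x\in\Omega(\varepsilon_*)$.
- **Case B.** $\varepsilon_*=0$, and $P$ is Lipschitz near $(x,0)$ for all $x\in\Omega(0)$.

For small $\varepsilon_*$, Case A follows from the continuity of $P$ assumed in [22]. Case B asks for more than [22], but for less than the continuous differentiability used in [6].

In Case B, compactness gives $L$ and $\bar\varepsilon\in(0,1]$ such that $P$ is $L$-Lipschitz on $U\times[-\bar\varepsilon,\bar\varepsilon]$, where $U=\{x:\operatorname{dist}(x,\Omega(0))\le\bar\varepsilon\}\subset\mathcal O$. In particular, $c(x,\xi)$ has no atom in $(-\bar\varepsilon,\bar\varepsilon)$ when $x\in U$.

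The subdifferential of a finite convex expectation is the expectation of the subdifferentials [15, Theorem 7.47]. Hence each $u\in\partial_xg_1(x,\varepsilon)$ equals $\mathbb E[\tilde u(\xi)]$ for a measurable selection $\tilde u(\xi)\in\partial_x[c(x,\xi)+\varepsilon]_+$. We split $u=w+\varepsilon\zeta$, where

$$w=\mathbb E[\tilde u(\xi)1_{\{c(x,\xi)>0\}}],\qquad \zeta=\varepsilon^{-1}\mathbb E[\tilde u(\xi)1_{\{c(x,\xi)\le0\}}].\tag{3}$$

**Lemma 2.3.** *Let Assumption 2.1 hold, $x\in\mathcal X$ and $\varepsilon>0$. Then $w\in\partial g_2(x)$. If $c(x,\xi)$ has no atom at $0$ or $-\varepsilon$, then $\hat p(\cdot,\varepsilon)$ is Clarke regular at $x$, and its derivative in any direction $d$ is at least $\langle\zeta,d\rangle$.*

*Proof.* If $c(x,\xi)>0$, then $[c+\varepsilon]_+=[c]_++\varepsilon$ near $x$. Otherwise $x$ minimizes $[c(\cdot,\xi)]_+$. In both cases the integrand of $w$ is a subgradient of $[c(\cdot,\xi)]_+$ at $x$.

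If the two atoms are absent, then almost surely $\pi_\varepsilon(c(\cdot,\xi))$ coincides near $x$ with a constant or with the convex function $1+c(\cdot,\xi)/\varepsilon$. Its difference quotients are bounded by $K\|d\|/\varepsilon$. By dominated convergence and Fatou's lemma, the ordinary and Clarke directional derivatives of $\hat p(\cdot,\varepsilon)$ both equal

$$\varepsilon^{-1}\mathbb E[c'(x,\xi;d)1_{\{-\varepsilon<c(x,\xi)<0\}}].$$

This is at least $\langle\zeta,d\rangle$, because $\tilde u\in\partial_xc$ on the indicated event and $\tilde u=0$ when $c<-\varepsilon$. ∎

### 2.2. Stationary points

In Case A, let $\sigma(x;d)$ be the Clarke derivative of $\hat p(\cdot,\varepsilon_*)$ at $x$ in direction $d$. In Case B, let it be that of $P$ at $(x,0)$ in direction $(d,0)$. For $x\in\Omega(\varepsilon_*)$ it is finite and sublinear in $d$. By (2) and the definition of the Clarke derivative, for $\bar x\in\Omega(\varepsilon_*)$ and $z\in\mathcal X$,

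$$\limsup_{x\to\bar x,\ k\to\infty,\ \tau\downarrow0}\Big[\hat p(x,\varepsilon_k)+\frac{\hat p(x+\tau(z-x),\varepsilon_k)-\hat p(x,\varepsilon_k)}{\tau}\Big]\le\hat p(\bar x,\varepsilon_*)+\sigma(\bar x;z-\bar x).\tag{4}$$

**Definition 2.4.** A point $x\in\Omega(\varepsilon_*)$ is

- *stationary* if some $\lambda\ge0$ satisfies $\lambda(\hat p(x,\varepsilon_*)-\beta)=0$ and $f'(x;z-x)+\lambda\sigma(x;z-x)\ge0$ for all $z\in\mathcal X$;
- *degenerate* if $\hat p(x,\varepsilon_*)=\beta$ and $\sigma(x;z-x)\ge0$ for all $z\in\mathcal X$;
- *B-stationary* if $f'(x;d)\ge0$ for all $d$ in the Bouligand tangent cone of $\Omega(\varepsilon_*)$ at $x$.

Degeneracy is the failure of the Mangasarian–Fromovitz qualification.

**Lemma 2.5.** *Under Assumptions 2.1 and 2.2, a stationary point $x$ is B-stationary in Case A. The same holds in Case B if $P$ is Clarke regular at $(x,0)$.*

*Proof.* In these situations $\sigma(x;\cdot)$ is the ordinary directional derivative of $\hat p(\cdot,\varepsilon_*)$, which is Lipschitz near $x$. Let $d$ be tangent to $\Omega(\varepsilon_*)$. Homogeneity and continuity give $f'(x;d)+\lambda\sigma(x;d)\ge0$. If $\lambda>0$, the constraint is active, and so $\sigma(x;d)\le0$. ∎

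### 2.3. Definable problems

We call the problem *definable* if $\mathcal X,\mathcal O,f_1,f_2$ and $g_1$ are definable in one o-minimal structure on the real field. Then $P$, the left $t$-derivative of $g_1$, is definable too. Finite parametric integrals of semialgebraic functions are definable in $\mathbb R_{\rm an,exp}$ [2]. Semialgebraic data with a semialgebraic density therefore qualify. Gaussian examples are given in Section 4.2.

We use the following standard facts [18].

- First-order definitions preserve definability, and definable subsets of $\mathbb R$ are finite unions of points and intervals.
- A definable family of nonempty sets has a definable selection.
- A definable function on $(0,\eta)$ is $C^1$ near $0$, with derivative positive, negative or zero throughout.
- A definable map on an open set is $C^1$ on finitely many connected open definable sets with dense union.

We also need the chain rule [4, Theorem 5.8]. If $R$ is definable and locally Lipschitz and $x(t)$ is a $C^1$ curve, then for almost every $t$, every Clarke subgradient $v$ of $R$ at $x(t)$ satisfies $(R\circ x)'(t)=\langle v,x'(t)\rangle$.

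## 3. Sequential convex program method for JCCDCP

Fix $\rho\ge0$. Given $x^k\in\mathcal X$ and $w^k\in\partial g_2(x^k)$, define

$$\begin{aligned}
q(z;x)&=f_1(z)-f_2(x)-\langle\nabla f_2(x),z-x\rangle+\tfrac\rho2\|z-x\|^2,\\
D_k(z)&=g_2(z)-g_2(x^k)-\langle w^k,z-x^k\rangle+\tfrac\rho2\|z-x^k\|^2,\\
\Gamma_k(z)&=\varepsilon_k(\hat p(z,\varepsilon_k)-\beta)+D_k(z).
\end{aligned}$$

We have $q(\cdot;x)\ge f$ and $D_k\ge0$. The term $g_2(z)$ cancels in $\Gamma_k$, so $q(\cdot;x)$ and $\Gamma_k$ are both $\rho$-strongly convex. Write $\Delta_k=x^{k+1}-x^k$.

**Algorithm 1**

**Step 0:** Take $x^0\in\mathcal X$ with $\hat p(x^0,\varepsilon_0)<\beta$, and $w^0\in\partial g_2(x^0)$. Set $k=0$.

**Step 1:** Find a solution $x^{k+1}$ of $\min\{q(z;x^k):\Gamma_k(z)\le0,\ z\in\mathcal X\}$, together with $\mu_k\ge0$ and $u^k\in\partial_xg_1(x^{k+1},\varepsilon_k)$ such that

$$0\in\partial_zq(x^{k+1};x^k)+\mu_k(u^k-w^k+\rho\Delta_k)+N_{\mathcal X}(x^{k+1}),\qquad\mu_k\Gamma_k(x^{k+1})=0.\tag{5}$$

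**Step 2:** Split $u^k=w^{k+1}+\varepsilon_k\zeta^k$ by (3). Increase $k$ by one and return to Step 1.

**Remark 1.** The algorithm and its analysis draw on the following work.

- For $\rho=0$ and constant $\varepsilon_k$, this is the algorithm of [6, 22] with a particular choice of $w^k$. Taking $\rho>0$ adds $\frac\rho2\|x\|^2$ to all four convex functions and leaves the problem unchanged.
- Reusing the subgradient supplied by an optimality condition is a device from Bregman methods with nonsmooth kernels [8].
- Lemma 3.3 adapts Kurdyka's argument along curves of least slope [9]. Inequalities of this kind were applied to sequential convex methods for a fixed problem in [1, 20].

**Lemma 3.1.** *Let Assumption 2.1 hold, and let $\rho>0$ or $g_2$ be strictly convex on $\mathcal X$. Then Algorithm 1 is well defined, $\hat p(x^k,\varepsilon_k)<\beta$ for all $k$, and*

$$f(x^{k+1})\le q(x^{k+1};x^k)\le f(x^k)-\mu_k\varepsilon_k(\beta-\hat p(x^k,\varepsilon_k))-\tfrac\rho2(1+\mu_k)\|\Delta_k\|^2.\tag{6}$$

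*Moreover, for every $z\in\mathcal X$,*

$$\begin{aligned}
q(x^{k+1};x^k)-q(z;x^k)&\le\mu_k\langle u^k-w^k+\rho\Delta_k,z-x^{k+1}\rangle\\
&=\mu_k\big[D_k(z)-D_{k+1}(z)+\varepsilon_k\big(\hat p(x^{k+1},\varepsilon_k)+\langle\zeta^k,z-x^{k+1}\rangle-\beta\big)\big].
\end{aligned}\tag{7}$$

*Proof.* If $\hat p(x^k,\varepsilon_k)<\beta$, then $x^k$ is a Slater point of the subproblem, so (5) can be met. Either $x^{k+1}=x^k$ or $D_k(x^{k+1})>0$. In both cases $\hat p(x^{k+1},\varepsilon_{k+1})\le\hat p(x^{k+1},\varepsilon_k)<\beta$. Also $w^{k+1}\in\partial g_2(x^{k+1})$ by Lemma 2.3.

The function $q(\cdot;x^k)+\mu_k\Gamma_k$ is $(1+\mu_k)\rho$-strongly convex and is minimized over $\mathcal X$ at $x^{k+1}$. Comparing with its value at $x^k$ gives (6).

The inequality in (7) follows from (5) and convexity. The equality follows from complementarity and the identity

$$\langle w^{k+1}-w^k+\rho\Delta_k,z-x^{k+1}\rangle=D_k(z)-D_{k+1}(z)-D_k(x^{k+1}).\qquad∎$$

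By (6), $f(x^k)$ decreases to a limit $f_\infty$. The purpose of Step 2 is that the terms $D_k(z)$ in (7) telescope, although $w^{k+1}-w^k$ need not tend to zero.

**Lemma 3.2.** *Let Assumptions 2.1 and 2.2 hold and $\sum\varepsilon_k=\infty$. Suppose that $\rho>0$, or that Case A holds and $g_2$ is strictly convex on $\mathcal X$. If $\bar x$ is a cluster point of $\{x^k\}$, then no $z\in\mathcal X$ satisfies*

$$f'(\bar x;z-\bar x)<0\quad\text{and}\quad\hat p(\bar x,\varepsilon_*)+\sigma(\bar x;z-\bar x)<\beta.$$

*Proof.* We have $\bar x\in\Omega(\varepsilon_*)$ and $f(\bar x)=f_\infty$. Suppose such a $z$ exists. Moving $z$ towards $\bar x$ preserves both inequalities, so we may assume $q(z;\bar x)<f_\infty$.

By continuity, Lemma 2.3 and (4), there are $\delta>0$ and a ball $B$ of radius $R>0$ about $\bar x$ such that, for large $k$,

$$x^k\in B\ \Rightarrow\ q(z;x^k)\le f_\infty-\delta,\tag{8}$$

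$$x^{k+1}\in B\ \Rightarrow\ \hat p(x^{k+1},\varepsilon_k)+\langle\zeta^k,z-x^{k+1}\rangle\le\beta-\delta.\tag{9}$$

Since $\|u^k\|,\|w^k\|\le\mathbb EK$, one constant $C$ bounds both $D_k(z)$ and the inner product in the first line of (7). As $q(x^{k+1};x^k)\ge f_\infty$, relation (7) yields, for large $k$,

$$x^k\in B\ \Rightarrow\ \mu_k\ge\delta/C,\tag{10}$$

$$x^k,x^{k+1}\in B\ \Rightarrow\ \delta(\mu_k^{-1}+\varepsilon_k)\le D_k(z)-D_{k+1}(z).\tag{11}$$

*The case $\rho>0$.* Choose a large $j$ with $\|x^j-\bar x\|<R/2$ and $f(x^j)-f_\infty<\rho\delta R^2/(16C)$. Suppose $x^j,\dots,x^J\in B$. Summing (11) and using (10) for the last index gives $\sum_{k=j}^J\mu_k^{-1}\le2C/\delta$. By (6),

$$\Big(\sum_{k=j}^J\|\Delta_k\|\Big)^2\le\Big(\sum_{k=j}^J\mu_k^{-1}\Big)\Big(\sum_{k=j}^J\mu_k\|\Delta_k\|^2\Big)\le\frac{4C}{\rho\delta}(f(x^j)-f_\infty)<\frac{R^2}4 .$$

Hence $x^{J+1}\in B$, and by induction the iterates never leave $B$. Then (11) gives $\sum_{k\ge j}\varepsilon_k\le C/\delta$, a contradiction.

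*The case $\rho=0$.* Take a subsequence $x^k\to\bar x$. Feasibility of $x^k$ in the preceding subproblem, (6) and (10) give

$$g_2(x^k)+g_2(x^{k-1})-2g_2\big(\tfrac{x^k+x^{k-1}}2\big)\le D_{k-1}(x^k)\le\varepsilon_*(\beta-\hat p(x^k,\varepsilon_*))\to0 .$$

By strict convexity and compactness, $x^{k-1}\to\bar x$ along this subsequence. Repeating the argument produces arbitrarily long runs of consecutive iterates in $B$. By (11), each step of such a run lowers $D_k(z)\in[0,C]$ by at least $\delta\varepsilon_*$, which is impossible. ∎

We now turn to the length of the sequence, and assume $\rho>0$. The constraint changes at each step and $\mu_k$ may be unbounded, so we need an inequality that is uniform in $\varepsilon$ and $\mu$. Put

$$h^*(y)=\max_{z\in\mathcal X}\{\langle y,z\rangle-g_2(z)-\tfrac\rho2\|z\|^2\},$$

$$\Gamma(z;y,\varepsilon)=g_1(z,\varepsilon)+\tfrac\rho2\|z\|^2-\langle y,z\rangle+h^*(y)-\varepsilon\beta.$$

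The function $h^*$ is differentiable, and $\nabla h^*(y)$ is the maximizer. On $\mathcal X$ we have $\Gamma(z;y,\varepsilon)\ge\varepsilon(\hat p(z,\varepsilon)-\beta)$. For $y^k=w^k+\rho x^k$ we have $\nabla h^*(y^k)=x^k$ and $\Gamma(\cdot;y^k,\varepsilon_k)=\Gamma_k$.

Fix a bound $Y$ for $\|y^k\|$ and a rational $\gamma\in(1,2)$. Let $S$ be the set of tuples $(x,z,y,\varepsilon,r,\mu)$ with $x,z\in\mathcal X$, $\|y\|\le Y$ and $\mu\ge0$ that satisfy the following conditions.

- **(S1)** The point $z$ minimizes $q(\cdot;x)+\mu\Gamma(\cdot;y,\varepsilon)$ over $\mathcal X$. Moreover $\Gamma(z;y,\varepsilon)\le r$, with equality if $\mu>0$.
- **(S2)** $\|\nabla h^*(y)-x\|\le\|z-x\|$.
- **(S3)** In Case A, $\varepsilon=\varepsilon_*$ and $r=0$. In Case B, $0<\varepsilon\le\bar\varepsilon$, $|r|\le\varepsilon^3$, $z\in U$ and $\|z-x\|\ge\varepsilon^\gamma$.

The variable $r$ and the slack in (S2) will absorb sampling errors in Section 4.1.

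**Lemma 3.3.** *Let Assumptions 2.1 and 2.2 hold, let $\rho>0$, and let the problem be definable. For any real $f_\infty$ there are $\eta>0$ and an integrable $\psi:(0,\eta)\to(0,\infty)$, with $t\psi(t)$ nondecreasing, such that*

$$\psi(q(z;x)-f_\infty)\,(1+\mu)\|z-x\|\ge1$$

*for all tuples in $S$ with $0<q(z;x)-f_\infty<\eta$.*

*Proof.* Let $S_t$ be the part of $S$ where $q(z;x)=f_\infty+t$. If $S_t$ is empty for all small $t>0$, take $\psi=1$. Otherwise it is nonempty for all small $t>0$.

Take any definable selection from $S_t$. Put $v=\nabla f_2(x)+\rho x$ and $\kappa=(1+\mu)\|z-x\|$. We claim that $1/\kappa(t)$ is integrable near $0$.

On some interval $(0,\eta]$ all coordinates are $C^1$ and monotone. Since $v,y,\varepsilon,r$ are bounded, their derivatives are integrable. For $s<t$, condition (S1) gives

$$\begin{aligned}
f_\infty+t&\le q(z(s);x(t))+\mu(t)[\Gamma(z(s);y(t),\varepsilon(t))-r(t)],\\
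f_\infty+s&\ge q(z(s);x(s))+\mu(t)[\Gamma(z(s);y(s),\varepsilon(s))-r(s)].
\end{aligned}$$

Convexity of $f_2+\frac\rho2\|\cdot\|^2$ gives

$$q(z(s);x(t))-q(z(s);x(s))\le\langle v(t)-v(s),x(t)-z(s)\rangle.$$

Subtract, divide by $t-s$ and let $s\uparrow t$. In Case B, $P$ is continuous on $U\times[0,\bar\varepsilon]$, and in Case A, $\varepsilon$ is constant. We obtain

$$1\le\langle x-z,v'\rangle+\mu\langle\nabla h^*(y)-z,y'\rangle+\mu(P(z,\varepsilon)-\beta)\varepsilon'-\mu r'.\tag{12}$$

By (S2), the first two terms total at most $\kappa(\|v'\|+2\|y'\|)$. In Case A the other two vanish. In Case B we have $\mu\le\kappa\varepsilon^{-\gamma}$, and we estimate them as follows.

- Suppose $\varepsilon'>0$. From $\varepsilon(\hat p(z,\varepsilon)-\beta)\le r\le\varepsilon^3$ and $P(z,\varepsilon)-\hat p(z,\varepsilon)\le L\varepsilon$ we get $P(z,\varepsilon)-\beta\le(L+1)\varepsilon$. The third term is at most $\kappa(L+1)\varepsilon^{1-\gamma}\varepsilon'$.
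- Suppose $\varepsilon'\le0$. Then $\varepsilon\ge\varepsilon(\eta)>0$, and the third term is at most $\kappa\,\varepsilon(\eta)^{-\gamma}|\varepsilon'|$.
- If $r'\not\equiv0$, shrink $\eta$ so that $r\ne0$. The last term is at most $\kappa|r|^{-\gamma/3}|r'|$.

Since $\gamma<2$, each coefficient of $\kappa$ is integrable. Dividing (12) by $\kappa$ proves the claim.

Let $\kappa_*(t)$ be the infimum of $\kappa$ over $S_t$. If $\kappa_*$ vanished near $0$, a selection with $\kappa\le t$ would contradict the claim. Hence $\kappa_*>0$ near $0$, and a selection with $\kappa\le2\kappa_*$ shows that $\psi=1/\kappa_*$ is integrable. The definable function $t\psi(t)$ is monotone near $0$. It cannot be nonincreasing, since then $\psi(t)\ge\mathrm{const}/t$. ∎

Set $e_k=q(x^{k+1};x^k)-f_\infty$. By (6),

$$e_k\downarrow0,\qquad e_{k-1}-e_k\ge\tfrac\rho2(1+\mu_k)\|\Delta_k\|^2.\tag{13}$$

Call an index $k$ *long* if $e_k>e_{k-1}/2$ and, in Case B, also $\|\Delta_k\|\ge2\varepsilon_k^\gamma$.

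**Lemma 3.4.** *In the setting of Lemma 3.3, let (13) hold for large $k$, and in Case B let $\sum\varepsilon_k^\gamma<\infty$. Suppose that for every large long $k$, the set $S$ contains a tuple $(x^k,z,y,\varepsilon,r,\mu_k)$ with*

$$\|z-x^k\|\le2\|\Delta_k\|,\qquad\tilde e_k:=q(z;x^k)-f_\infty\in[e_k/2,2e_k].$$

*Then $\sum\|\Delta_k\|<\infty$.*

*Proof.* Along the indices with $e_k\le e_{k-1}/2$, the bound $\|\Delta_k\|\le(2e_{k-1}/\rho)^{1/2}$ decreases geometrically. In Case B, the steps shorter than $2\varepsilon_k^\gamma$ are summable as well.

Let $k$ be large and long. For $t\in[e_k,e_{k-1}]$ we have $\tilde e_k\le2t\le8\tilde e_k$, and therefore $\psi(\tilde e_k)\le8\psi(2t)$. Lemma 3.3 and (13) give

$$\|\Delta_k\|\le2\psi(\tilde e_k)(1+\mu_k)\|\Delta_k\|^2\le\frac{32}\rho\int_{e_k}^{e_{k-1}}\psi(2t)\,dt.$$

These integrals have a finite sum. ∎

We can now prove the main theorem.

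**Theorem 3.5.** *Let Assumptions 2.1 and 2.2 hold. Let $\{x^k\}$ be generated by Algorithm 1 with $\rho>0$ and $\sum\varepsilon_k=\infty$.*

*(i) Every $x^k$ is feasible for JCCDCP, and $\{f(x^k)\}$ is nonincreasing. Every nondegenerate cluster point is stationary for $(P_{\varepsilon_*})$. It is B-stationary in Case A, and also in Case B if $P$ is Clarke regular there. In Case A, these conclusions hold for $\rho=0$ too if $g_2$ is strictly convex on $\mathcal X$.*

*(ii) Suppose the problem is definable and, in Case B, $\sum\varepsilon_k^\gamma<\infty$ for some $\gamma<2$. Then $\sum\|x^{k+1}-x^k\|<\infty$, so $\{x^k\}$ converges.*

*(iii) If the problem is definable, degenerate points exist for only finitely many $\alpha$. The exceptional set depends only on $\mathcal X$, $c$, the law of $\xi$ and $\varepsilon_*$.*

*In particular, for a definable problem in Case B with $\varepsilon_k=\varepsilon_0(k+1)^{-\theta}$, $1/2<\theta\le1$, and $\alpha$ outside a finite set, $\{x^k\}$ converges to a stationary point of JCCDCP.*

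*Proof.* (i) The first sentence follows from Lemma 3.1. Let $\bar x$ be a nondegenerate cluster point. The convex program

$$\min_{z\in\mathcal X}\ f'(\bar x;z-\bar x)\quad\text{s.t.}\quad\hat p(\bar x,\varepsilon_*)+\sigma(\bar x;z-\bar x)\le\beta$$

then has a Slater point. A feasible point of negative value, moved slightly towards the Slater point, would contradict Lemma 3.2. Hence $z=\bar x$ is optimal, and its Lagrange multiplier is the required $\lambda$. B-stationarity follows from Lemma 2.5.

(ii) Increase $\gamma$ to a rational number in $(1,2)$. For large long $k$, the tuple $(x^k,x^{k+1},y^k,\varepsilon_k,0,\mu_k)$ belongs to $S$. Apply Lemma 3.4.

(iii) Let $Z$ be the set of $x\in\mathcal X$ such that the function defining $\sigma$ is locally Lipschitz at the relevant point and $\sigma(x;z-x)\ge0$ for all $z\in\mathcal X$. This set is definable and does not depend on $\alpha$ or $f$. It suffices to show that $\hat p(\cdot,\varepsilon_*)$ takes finitely many values on $Z$.

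Otherwise there is a $C^1$ curve $x(t)\in Z$ with $\hat p(x(t),\varepsilon_*)=t$ on an open interval. Taking $z=x(t-\tau)$ and letting $\tau\downarrow0$ gives $\sigma(x(t);-x'(t))\ge0$. But the chain rule gives $\sigma(x(t);-x'(t))=-1$ for almost every $t$. ∎

## 4. Sampling and examples

### 4.1. Monte Carlo method

Like [22, Theorem 3.5], the preceding theorem uses exact expectations. We now replace them by averages over an i.i.d. sample $\xi_1,\xi_2,\dots$. Fix $\rho>0$, $0<\varepsilon_0\le1$, $1/2<\theta<1$, and a point $x^0\in\mathcal X$ with $p(x^0)<\beta$. Set

$$\varepsilon_k=\varepsilon_0(k+1)^{-\theta},\qquad\beta_k=\beta-\varepsilon_k^7,\qquad N_k=\lceil\varepsilon_k^{-24}\rceil .$$

These exponents are chosen to keep the proof short and are not meant for practice.

Iteration $k$ uses the level $\beta_k$ and the empirical versions $g_{1,k},\hat p_k$ of $g_1,\hat p$, based on $\xi_1,\dots,\xi_{N_k}$. The vector $w^k$ is the average of stored subgradients $w_j^k\in\partial_x[c(x^k,\xi_j)]_+$.

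If $\hat p_k(x^k,\varepsilon_k)<\beta_k$, perform Step 1. Write $u^k$ as the average of scenario subgradients $\tilde u_j$, and store $w_j^{k+1}=\tilde u_j1_{\{c(x^{k+1},\xi_j)>0\}}$ for $j\le N_k$. Otherwise restart with $x^{k+1}=x^0$. Subgradients not fixed by these rules are chosen arbitrarily.

**Theorem 4.1.** *Let Assumption 2.1 and Case B hold, and let $K(\xi)$ and $[c(x^0,\xi)]_+$ be square integrable. With probability one:*

*(i) there are finitely many restarts, and $x^k$ is feasible for JCCDCP for all large $k$;*

*(ii) every nondegenerate cluster point is stationary for JCCDCP;*

*(iii) if the problem is definable, then $\sum\|x^{k+1}-x^k\|<\infty$.*

*Proof.* The functions $[c(x,\xi)+t]_+$, for $x\in\mathcal X$ and $|t|\le2$, are Lipschitz in $(x,t)$ with a square integrable constant and envelope. For such a class, the expected uniform error of an $N$-sample average is $O(N^{-1/2})$ [19, Example 19.7 and Corollary 19.35]. Since $\sum\varepsilon_k^2<\infty$, Markov's inequality and the Borel–Cantelli lemma give, almost surely,

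$$\sup_{x\in\mathcal X,\,|t|\le2}|g_{1,k}(x,t)-g_1(x,t)|\le\varepsilon_k^{10}\quad\text{for large }k.\tag{14}$$

By the strong law, the sample averages of $K^2$ are bounded. By Chebyshev's inequality and the Borel–Cantelli lemma,

$$N_{k+1}^{-1}\sum_{N_k<j\le N_{k+1}}K(\xi_j)=O(1/k)+O(\varepsilon_k^2)=o(\varepsilon_k).\tag{15}$$

Fix a sample with these three properties, and let $k$ be large.

(i) By (14), $|\hat p_k(\cdot,\varepsilon_k)-\hat p(\cdot,\varepsilon_k)|\le2\varepsilon_k^9$. After an iteration without restart, therefore,

$$p(x^{k+1})\le\beta_k+2\varepsilon_k^9<\beta,\qquad\hat p_{k+1}(x^{k+1},\varepsilon_{k+1})\le\beta_k+4\varepsilon_k^9<\beta_{k+1}.$$

The last inequality uses $\beta_{k+1}-\beta_k\sim7\theta\varepsilon_k^7/k$ and $k\varepsilon_k^2\to0$. The point $x^0$ also passes the test for large $k$, since $\hat p_k(x^0,\varepsilon_k)\to p(x^0)$. This proves (i).

Consequently the empirical forms of (6) and (7) hold for large $k$. In (7), $D_{k+1}$ is replaced by its version $\tilde D_{k+1}$ based on the first $N_k$ scenarios.

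(ii) Each scenario's term in the average defining $D_{k+1}(z)$ lies in $[0,2K(\xi_j)\operatorname{diam}\mathcal X]$. By (15), $D_{k+1}(z)\le\tilde D_{k+1}(z)+o(\varepsilon_k)$. This error only replaces $\delta$ by $\delta/2$ in (11). The proofs of Lemma 3.2 and Theorem 3.5(i) therefore apply once the empirical form of (9) is established.

Write $x=x^{k+1}$, $\varepsilon=\varepsilon_k$, $d=z-x$ and $\tau=\varepsilon^6$. Call $j$ *bad* if $c(x,\xi_j)$ is within $K(\xi_j)\tau\|d\|$ of $\{0,-\varepsilon\}$. For every other $j$, the function $\pi_\varepsilon(c(\cdot,\xi_j))$ is constant or equals $1+c(\cdot,\xi_j)/\varepsilon$ on the segment $[x,x+\tau d]$. Hence

$$\varepsilon^{-1}\langle\tilde u_j,d\rangle1_{\{c(x,\xi_j)\le0\}}\le\tau^{-1}[\pi_\varepsilon(c(x+\tau d,\xi_j))-\pi_\varepsilon(c(x,\xi_j))].$$

For bad $j$, both sides are at most $K(\xi_j)\|d\|/\varepsilon$ in absolute value.

A bad $j$ has $K(\xi_j)>\varepsilon^{-2}$, or else $|c(x,\xi_j)+t|\le\varepsilon^3$ for some $t\in\{0,\varepsilon\}$. For each such $t$, the fraction of indices of the second kind is at most

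$$\varepsilon^{-3}[g_{1,k}(x,t+2\varepsilon^3)-2g_{1,k}(x,t)+g_{1,k}(x,t-2\varepsilon^3)]\le4L\varepsilon^3+4\varepsilon^7 .$$

The bound on the averages of $K^2$ and the Cauchy–Schwarz inequality now give

$$N_k^{-1}\sum_{j\text{ bad}}K(\xi_j)=O(\varepsilon^2)+O(\varepsilon^{3/2})=o(\varepsilon).$$

Averaging over $j$ and using (14), we find

$$\langle\zeta^k,d\rangle\le\tau^{-1}[\hat p(x+\tau d,\varepsilon)-\hat p(x,\varepsilon)]+o(1).$$

Together with (4), (14) and $\beta_k\to\beta$, this yields the empirical form of (9).

(iii) Take a rational $\gamma\in(1/\theta,2)$, and let $y^k=w^k+\rho x^k$. If two $\rho$-strongly convex functions differ by at most $\omega$ on $\mathcal X$, their minimizers are within $(2\omega/\rho)^{1/2}$ of each other. Thus (14) gives $\|\nabla h^*(y^k)-x^k\|=O(\varepsilon_k^5)$.

The empirical constraint function $\Gamma_k$ differs from $\Gamma(\cdot;y^k,\varepsilon_k)$ by $O(\varepsilon_k^8)$ on $\mathcal X$. Let $z$ minimize $q(\cdot;x^k)+\mu_k\Gamma(\cdot;y^k,\varepsilon_k)$ over $\mathcal X$. Dividing both Lagrangians by $1+\mu_k$ shows that $\|z-x^{k+1}\|=O(\varepsilon_k^4)$. Put

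$$r=\Gamma(z;y^k,\varepsilon_k)-\Gamma_k(x^{k+1})=O(\varepsilon_k^4).$$

Then the tuple $(x^k,z,y^k,\varepsilon_k,r,\mu_k)$ satisfies (S1).

If $k$ is long, then $\|\Delta_k\|\ge2\varepsilon_k^\gamma$ and $e_k>e_{k-1}-e_k\ge2\rho\varepsilon_k^{2\gamma}$. Since $2\gamma<4$, the errors $O(\varepsilon_k^4)$ are negligible against both quantities. Hence (S2), (S3) and the remaining hypotheses of Lemma 3.4 hold for large long $k$, and that lemma completes the proof. ∎

### 4.2. Gaussian constraints

We verify the hypotheses for

$$c_i(x,\xi)=\langle a_i(x),\xi\rangle+b_i(x),\qquad a_i\text{ affine},\quad b_i\text{ convex},\quad\xi\text{ normal}.\tag{16}$$

The rows may be arbitrarily correlated and may coincide. The constraints of the test problem in [22, Section 4.4] have this form.

The next lemma is auxiliary, and no novelty is claimed for it. Part (a) uses the spherical-radial technique of [17]. Part (b) combines a reduction of Plackett's type [13] with Speissegger's theorem [16]. That theorem provides an o-minimal structure containing $\exp$ with the following property: a function on a connected open definable set is definable whenever its gradient is definable and $C^1$.

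**Lemma 4.2.** *Assume (16).*

*(a) If $x\in\Omega(0)$ and $\Pr\{c(x,\xi)=0\}=0$, then $P$ is Lipschitz and Clarke regular near $(x,0)$.*

*(b) If $\mathcal X,f_1,f_2$ and the $b_i$ are semialgebraic, the problem is definable.*

*Proof.* After an affine substitution, $\xi$ is standard normal with density $\varphi_l$. Let $Q_l(A,b)=\Pr\{A\xi+b\le0\}$, where $A$ has rows $a_i$.

(a) Since $\Pr\{c(x,\xi)<0\}>0$, some $\xi_0$ satisfies $c(x,\xi_0)<0$. For $(A,b)$ near $(A(x),b(x))$, polar coordinates about $\xi_0$ give

$$1-Q_l(A,b)=\int_{\|v\|=1}\max_iT_v\Big(\frac{\langle a_i,v\rangle}{-b_i-\langle a_i,\xi_0\rangle}\Big)dv .$$

Here $T_v(\tau)=\int_{1/\tau}^\infty\varphi_l(\xi_0+sv)s^{l-1}ds$ for $\tau>0$, and $T_v(\tau)=0$ otherwise. The functions inside the maximum are $C^2$ in $(A,b)$, with Hessians locally bounded uniformly in $v$. Hence $1-Q_l$ is locally weakly convex, that is, convex after adding a quadratic.

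This function is also nondecreasing in $b$. Its composition $P$ with the affine map $A(x)$ and the convex maps $b_i(x)+t$ is therefore locally weakly convex. Such functions are locally Lipschitz and regular.

(b) The moment $M_l(A,b)=\mathbb E[\xi1_{\{A\xi+b\le0\}}]$ is the gradient at $0$ of $v\mapsto Q_l(A,b+Av)$. It is thus definable whenever $Q_l$ is. We prove that $Q_l$ is definable by induction on $l$, starting from the indicator $Q_0$.

Consider the dense open set on which all $a_i\ne0$ and the hyperplanes $\langle a_i,\xi\rangle+b_i=0$ are distinct. Let $F_i$ be the part of the $i$-th hyperplane lying in the polyhedron. Integrate first in the direction $a_i$ and differentiate the limit of integration. Dominated convergence gives

$$\frac{\partial Q_l}{\partial(a_i,b_i)}=-\frac1{\|a_i\|}\int_{F_i}(\xi,1)\varphi_l(\xi)\,d\mathcal H^{l-1}=-\frac{\varphi_1(\|z_i\|)}{\|a_i\|}\big(z_iQ_{l-1}+V_iM_{l-1},\ Q_{l-1}\big).$$

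Here $z_i=-b_ia_i/\|a_i\|^2$, the columns of $V_i$ form a semialgebraically chosen orthonormal basis of $a_i^\perp$, and $Q_{l-1},M_{l-1}$ are evaluated at $(AV_i,Az_i+b)$.

These partial derivatives are definable. They are therefore $C^1$ on finitely many connected open definable sets with dense union $W$. By Speissegger's theorem, $Q_l$ is definable on $W$.

The function $Q_l$ is upper semicontinuous, and $Q_l(A,b-t\mathbf 1)\to Q_l(A,b)$ as $t\downarrow0$. It is continuous at $(A,b-t\mathbf 1)$ for all but countably many $t$. Hence $Q_l$ equals everywhere its upper limit along $W$, and so it is definable.

Finally, $g_1$ is a sum of terms $\langle a_i,M_l\rangle+(b_i+t)Q_l$, taken over the polyhedra on which the distinct affine pieces of $[c+t]_+$ are largest. ∎

**Corollary 4.3.** *Assume (16), with $\mathcal X,f_1,f_2,b_i$ semialgebraic, $f_2$ differentiable, and $\Pr\{c(x,\xi)=0\}=0$ on $\mathcal X$. For all but finitely many $\alpha$, every run of Algorithm 1 with $\rho>0$ and $\varepsilon_k=\varepsilon_0(k+1)^{-\theta}$, $1/2<\theta\le1$, converges to a B-stationary point of JCCDCP. The method of Section 4.1 does so with probability one.*

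*Proof.* One may take $K(\xi)=\mathrm{const}\cdot(1+\|\xi\|)$. Combine Lemmas 2.5 and 4.2 with Theorems 3.5 and 4.1. ∎

**Remark 2.** Lemma 4.2(a) also holds if $c$ is jointly convex in $(x,\xi)$ and $\xi$ has a log-concave density. Indeed, $-\log(1-P)$ is then convex by Prékopa's theorem [14], and it is finite near $(x,0)$.

### 4.3. A sharpness example

Neither Step 2 nor the condition $\sum\varepsilon_k=\infty$ can be dropped from Theorem 3.5. Let $\mathcal X=[-1,1]^2$ and $\alpha=1/2$. Let $\xi$ be standard normal with distribution function $\Phi$, and take

$$f_1=-x_1-2x_2,\qquad f_2=0,\qquad c_1=\xi+x_1+x_2^2,\qquad c_2=c_1+x_2 .$$

Then $g_1(\cdot,t)$ is strictly convex for every $t$, and

$$\Omega(\varepsilon)=\{x\in\mathcal X:x_1+[x_2]_++x_2^2\le-\varepsilon/2\}$$

is convex. For $0\le\varepsilon\le1/20$ the unique solution of $(P_\varepsilon)$ has $x_2=1/2$. Feasible points with $x_2=0$ and $x_1>-1$ are therefore not stationary, by Lemma 2.5. They are also nondegenerate, as the direction $(-1,0)$ shows.

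Let $0\le\rho\le1$, $\varepsilon_0\le1/20$ and $x^0=(-1/20,0)$. Suppose that $x^k=(s_k,0)$ with $-1/20\le s_k<-\varepsilon_k/2$, and that $w^k=(\Phi(s_k),\omega_k)$ with $\omega_k\ge0$. The function $\Gamma_k(\cdot,0)$ has a zero $s_{k+1}\in(s_k,-\varepsilon_k/2)$. Put $d_k=s_{k+1}-s_k$ and

$$\nu_k=\frac{\Phi(s_{k+1}+\varepsilon_k)-\Phi(s_k)+\rho d_k}{1-\rho d_k}\in(0,\,2d_k+\varepsilon_k].$$

The subdifferential of $g_1(\cdot,\varepsilon_k)$ at $(s_{k+1},0)$ is $\Phi(s_{k+1}+\varepsilon_k)(\{1\}\times[0,1])$, and $\Phi(s_{k+1}+\varepsilon_k)>0.4$. So if $\omega_k+2\nu_k\le0.4$, the unique solution of (5) has

$$x^{k+1}=(s_{k+1},0),\qquad\mu_k=1/\nu_k,\qquad u^k_2=\omega_k+2\nu_k .$$

*Arbitrary subgradients.* The algorithm of [22] has $\rho=0$ and constant $\varepsilon$, and it permits $\omega_k=0$ for all $k$. Then $2\nu_k\le0.3$. The iterates stay on the axis $x_2=0$ and converge to a nonoptimal point.

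*Summable parameters.* Run Algorithm 1 with $\omega_0=0$ and $\sum\varepsilon_k\le1/20$. The scenario subgradients have nonnegative second coordinates, so $0\le\omega_{k+1}\le\omega_k+2\nu_k$. By induction,

$$\omega_k+2\nu_k\le\sum_{j\le k}(4d_j+2\varepsilon_j)\le0.3 .$$

Again the iterates converge to a nonstationary point on the axis.

Multiplying $f$ and the $c_i$ by a large constant $\Lambda$ has the same effect as replacing $(\varepsilon_k,\rho)$ by $(\varepsilon_k/\Lambda,\rho/\Lambda)$. Hence every summable sequence, with any $\rho$, fails on a rescaled copy of this example.

## 5. Conclusions

With subgradients taken from the optimality conditions, the approximation parameter can be driven to zero inside one sequence of convex programs. For locally Lipschitz violation probabilities, $\sum\varepsilon_k=\infty$ is exactly the condition that guarantees stationarity of nondegenerate cluster points for JCCDCP. For definable problems with $\sum\varepsilon_k^\gamma<\infty$ for some $\gamma<2$, the whole sequence converges, and nondegeneracy is automatic outside a finite set of confidence levels.

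The results require a strictly feasible start and a differentiable $f_2$, and they give no rate of convergence. Whether the sample sizes in Theorem 4.1 can be reduced to practical ones is left open.
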